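# Approximate Symmetric Designs of Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *saturated weighing design* recovers $n$ unknown weights from $n$ noisy sums. When every sum must contain exactly $k$ objects, the ideal choice is a symmetric block design, whose nontrivial singular values all equal $\lambda=\sqrt{k(n-k)/(n-1)}$. Such designs exist only for rare pairs $(n,k)$. We show that their performance can always be approached: whenever $k$ and $n-k$ are large, some symmetric $0/1$ matrix with $k$ ones per row has all singular values at least $(1-o(1))\lambda$. If $k/n$ is bounded away from $0$ and $1$, all its nontrivial singular values are $(1+o(1))\lambda$. The construction realizes the signs of a Hadamard matrix by subsets of a fixed size, using cyclic shifts in place of complements. It determines asymptotically the least error of multiplexed measurement under saturation, the maximal energy of regular graphs, and the best spectral expansion of dense regular graphs. It also shows that Ryser's determinant bound is tight up to a factor $(1+o(1))^n$.

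**Keywords:** Weighing Designs, Hadamard Matrix, Symmetric Designs, Maximal Determinant, Spectral Expanders

## 1 Introduction

Weighing designs are a classical subject in statistics and optics (Hotelling, 1944; Harwit and Sloane, 1979). There are $n$ objects with unknown weights $\theta\in\mathbb R^n$. An experimenter weighs $n$ subsets, given by the rows of a $0/1$ matrix $A$, and observes $A\theta$ plus independent noise of unit variance. The least squares estimate has total variance $\|A^{-1}\|_F^2$. Without further constraints, the standard designs come from Hadamard matrices and put about half of the objects in each weighing.

Often the size $k$ of a weighing is not free. A sensor may saturate, or a slate may have a fixed number of slots. A trace computation then shows that the singular values of $A$, other than the largest, have quadratic mean at most
$$\lambda=\lambda_{n,k}=\sqrt{\frac{k(n-k)}{n-1}} .$$
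This computation underlies the determinant bound of Ryser (1956), the energy bound of Koolen and Moulton (2001), and the multiplexing bound of Ratner, Schechner and Goldberg (2007). The benchmark is attained by *symmetric designs*, in which every two rows share the same number of ones. These require $n-1$ to divide $k(k-1)$, and the known families have special densities $k/n$, such as those near $1/2$ or near $1/q$ for a prime power $q$. This leaves the problem of whether the bounds are asymptotically correct for general $n$ and $k$.

The natural attempts fail. A random design has widely spread singular values, so it loses a constant factor in $|\det A|^{1/n}$ and an unbounded factor in the variance. Adding or deleting ones at random in a design of another density spreads the spectrum too. Splitting the objects into blocks of a convenient density also loses a constant factor.

A natural baseline is the estimator of Rejwan and Mansour (2020) for top-$k$ bandits. Their idea is that a Hadamard matrix need not be playable, as long as its signs can be produced by legal subsets and a linear decoding. They produce a minus sign by taking the complement of a subset within a block of $2k$ objects. This fixes the density inside a block at $1/2$, and costs a factor of about $2(1-k/n)$ in variance.

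In this work we also produce signs by legal subsets, but in a different way. We use cyclic shifts, which preserve any density. Suitable quadratic shifts multiply all nonzero Fourier coefficients of a set by $-1$ at once, up to unitary changes of basis. We can therefore substitute sets of arbitrary density into a Hadamard-type array that averages their spectra. After adjusting the order of the matrix and rounding it, we reach the benchmark up to a factor $1-o(1)$, for all $n$ and $k$ with $\min(k,n-k)\to\infty$. As far as we know, no earlier construction does so on any interval of densities.

### 1.1 Related Work

**Multiplexed Measurement.** Wuttig (2005) and Ratner and Schechner (2007) studied the choice of $A$ when photon noise or saturation makes density $1/2$ unsuitable. Ratner et al. (2007) proved the lower bound on the error and attained it with certain strongly regular graphs. For other parameters, good matrices were sought numerically.

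**Determinants and Energy.** Ryser (1956) bounded the determinant of a $0/1$ matrix with a given number of ones. Bruhn and Rautenbach (2018) showed that the bound is far from tight with two ones per row on average, so some growth condition on $k$ is necessary. Balakrishnan (2004) asked whether regular graphs can approach the Koolen–Moulton bound. Van Dam, Haemers and Koolen (2014) gave sparse graphs of nearly maximal energy, and Nikiforov (2016) gave further families. We prescribe both the order and the degree.

**Approximate Hadamard Matrices.** Dong and Rudelson (2024) constructed $\pm1$ matrices of every order with bounded condition number. Alexeev, Jasper and Mixon (2025) improved the condition number to $1+o(1)$. This is the closest result to ours, and it corresponds to density $1/2$. We take from these works the idea of randomly rounding an orthogonal matrix, and we adapt the order-reduction step of Jaming and Matolcsi (2015).

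**Dense Expanders.** Every $k$-regular graph has a nontrivial eigenvalue of absolute value at least $\lambda$ (see Krivelevich and Sudakov, 2006). Dense random regular graphs achieve $(2+o(1))\lambda$ (He, 2024). We show that the optimal constant is $1$ at every density.

**Algebraic Designs.** Our algebraic ingredients are classical, and we prove the versions we need. Arrays of signed variables are *orthogonal designs* (Geramita and Seberry, 1979), and substituting symmetric circulants into them goes back to Williamson (1944). Our array combines Hurwitz–Radon matrices with the rank-one blocks of Kharaghani (1985). Butson (1962) and de Launey and Dawson (1994) obtained signs from quadratic Gauss sums in order to build generalized Hadamard matrices. Our step is to apply this device to an orthogonal design whose variables are sets of arbitrary density.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix, and $\alpha=k/n$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$.

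An *$(n,k)$-matrix* is a symmetric $n\times n$ matrix with entries in $\{0,1\}$ and all row sums equal to $k$. If its diagonal is zero, it is the adjacency matrix of a $k$-regular graph. Its *nontrivial eigenvalues* are those of its restriction to $\mathbf 1^\perp$.

We use three known facts.

* **Primes** (Davenport, 2000). Fix a prime $p$. The number of primes $q\le x$ with $q\equiv1\pmod p$ is $\mathrm{li}(x)/(p-1)+O(xe^{-c\sqrt{\log x}})$ for some $c>0$. In particular, for large $x$ there is such a prime in $[x,\,x+x/\log^2x]$.
* **Random signs** (Hoeffding's inequality). For $y\in\mathbb R^d$ and independent uniform signs, $|\sum_i\pm y_i|\le3\|y\|\sqrt{\log n}$ with probability at least $1-2n^{-4}$.
* **Random matrices** (Bandeira and van Handel, 2016). Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. If $\sum_j\mathbb EX_{ij}^2\le\sigma^2$ for all $i$, then $\mathbb E\|X\|\le C_0(\sigma+\sqrt{\log n})$, where $C_0$ is an absolute constant.

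For an odd prime $p$, let $\psi(z)=e^{2\pi iz/p}$ and let $\chi$ be the Legendre symbol. Recall that $\sum_{y\in\mathbb F_p}\psi(ty^2)=\chi(t)\mathfrak g$ for $t\ne0$, where $\mathfrak g$ does not depend on $t$ and $|\mathfrak g|=\sqrt p$.

### 2.1 Hadamard Matrices

A Hadamard matrix is a square $\pm1$ matrix with orthogonal columns. Sylvester's construction gives one for every order that is a power of two. We also use two relatives.

* The *Hartley matrix* of order $d$ has entries $\big(\cos\frac{2\pi ab}{d}+\sin\frac{2\pi ab}d\big)/\sqrt d$. It is symmetric and orthogonal, and its entries are at most $\sqrt{2/d}$ in absolute value.
* Let $q\equiv1\pmod p$ be prime and let $\iota:\mathbb F_q^*\to(\mathbb F_p,+)$ be a surjective homomorphism. Since $p$ is odd, $\iota(-1)=0$. Let $\Omega$ contain one nonzero vector from each of the $q+1$ lines through the origin of $\mathbb F_q^2$. For $t\in\mathbb F_p^*$, the *generalized conference matrix* $K_t$ is indexed by $\Omega$, has zero diagonal, and has off-diagonal entries $\psi\big(t\,\iota(\det(\omega,\omega'))\big)$.

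We have $K_tK_t^*=qI$. Indeed, for $\omega\neq\omega''$, the ratio $\det(\omega,\omega')/\det(\omega'',\omega')$ takes every value in $\mathbb F_q^*$ once as $\omega'$ ranges over the other points.

## 3 Shifted Hadamard Construction

In this section we prove our main theorem.

**Theorem 1.** *Let $\epsilon,\delta\in(0,\frac12]$.*

*(a) For all sufficiently large $n$ and all integers $k\in[\delta n,(1-\delta)n]$, there is an $(n,k)$-matrix whose nontrivial eigenvalues all have absolute value between $(1-\epsilon)\lambda_{n,k}$ and $(1+\epsilon)\lambda_{n,k}$.*

*(b) Whenever $\min(k,n-k)$ is sufficiently large in terms of $\epsilon$, there is an $(n,k)$-matrix whose eigenvalues all have absolute value at least $(1-\epsilon)\lambda_{n,k}$.*

*In both parts, if $nk$ is even, the matrix is the adjacency matrix of a $k$-regular graph.*

Note that the upper bound in (a) cannot hold throughout the range of (b). For fixed $k$ and growing $n$, the Alon–Boppana bound forces a nontrivial eigenvalue of at least $2\sqrt{k-1}-o(1)$.

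> **Construction 1: Shifted Hadamard**
>
> 1. Attach variables to the entries of a Hadamard matrix so that its rows stay orthogonal.
> 2. Replace each variable by a dilate of an interval of density $\alpha$ in $\mathbb F_p$, and each sign by a pattern of shifts.
> 3. Fill the kernel and reduce the order to $n$, changing each entry only slightly.
> 4. Round the entries to $0$ or $1$, and repair the row sums.

### 3.1 Hadamard Matrices with Variables

**Lemma 2.** *Let $m\ge2$ be a power of two. There are a symmetric Hadamard matrix $H$ of some order $N$ and a symmetric map $c:[N]^2\to[m]$, with $c(a,a)=1$ for all $a$, such that the matrix $M(x)=\big(H_{ab}\,x_{c(a,b)}\big)_{a,b}$ satisfies*
$$M(x)^2=\frac Nm\|x\|^2I\qquad\text{for all }x\in\mathbb R^m .$$

*Proof.* Let $\vartheta$ be a primitive element of the field $\mathbb F$ with $2^m$ elements. Cut the list $0,1,\vartheta,\dots,\vartheta^{2^m-2}$ into $\ell=2^m/m$ consecutive runs of length $m$. The nonzero members of a run are linearly independent over $\mathbb F_2$, since $\vartheta$ has degree $m$.

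Fix a run $v_1,\dots,v_m$. For each $s\in[m]$, choose a linear map $\varphi_s:\mathbb F\to\mathbb F_2$ with $\varphi_s(v_j)=1$ exactly when $j>s$. This is possible in the first run too, because the value required at $v_1=0$ is $0$. Define a signed permutation matrix indexed by $\mathbb F$:
$$\Gamma_s(y,y')=\begin{cases}(-1)^{\varphi_s(y)}&y+y'=v_s,\\0&\text{otherwise.}\end{cases}$$
Since $\varphi_s(v_s)=0$, it is symmetric and $\Gamma_s^2=I$. For $s\neq j$ we have $\varphi_s(v_j)+\varphi_j(v_s)=1$, so $\Gamma_s\Gamma_j=-\Gamma_j\Gamma_s$. Hence $\Gamma(x)=\sum_sx_s\Gamma_s$ has square $\|x\|^2I$.

Write $\Gamma^{(i)}(x)$ for the matrix of the $i$th run, and let $h_1,\dots,h_\ell$ be the columns of a Hadamard matrix of order $\ell$. Set
$$M(x)=\sum_{i=1}^\ell h_ih_i^\intercal\otimes\Gamma^{(i)}(x).$$
This matrix is symmetric and has order $N=\ell2^m=m\ell^2$. Every value of $y+y'$ occupies exactly one position in one run. Thus every entry of $M(x)$ is a single signed variable, and the diagonal entries are $\pm x_1$. By orthogonality of the $h_i$,
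$$M(x)^2=\ell\sum_ih_ih_i^\intercal\otimes\|x\|^2I=\ell^2\|x\|^2I .$$
Finally, $H=M(1,\dots,1)$ is Hadamard. ∎

### 3.2 Replacing Signs by Shifts

We would like to substitute centered indicators of sets for the variables. These take the values $-\alpha$ and $1-\alpha$, so their negatives are not of the same form unless $\alpha=\frac12$. The next lemma removes this obstacle.

**Lemma 3.** *Let $p\equiv1\pmod 8$ be prime and let $H$ be a symmetric $N\times N$ matrix of signs. There are a finite set $\Xi$ and a symmetric function $g:([N]\times\Xi)^2\to\mathbb F_p$ with the following property. For every $t\in\mathbb F_p^*$ there are unitary matrices $U_1,\dots,U_N,V_1,\dots,V_N$ such that, for all $a,b$,*
$$\Big(\psi\big(t\,g(a,\xi;b,\xi')\big)\Big)_{\xi,\xi'\in\Xi}=H_{ab}\sqrt{|\Xi|}\;U_aV_b .$$

*Proof.* Fix $t$. For $u\in\mathbb F_p^*$, let $F_u$ be the $p\times p$ circulant with entries $\psi(t(y-y')^2/u)$. By completing the square, its eigenvalue on the vector $(\psi(jy))_y$ is
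$$\sum_y\psi(ty^2/u+jy)=\chi(u)\chi(t)\,\mathfrak g\;\psi\big(-uj^2/(4t)\big).$$
Let $W$ be the unitary circulant with eigenvalues $\psi(-j^2/(4t))$. Then
$$F_u=\chi(u)\,\chi(t)\mathfrak g\,W^u. \tag{1}$$

Let $\nu$ be the least quadratic nonresidue modulo $p$. Since $2$ is a residue, $\nu\ge3$. Thus $\nu-2,\nu-1,\nu$ have Legendre symbols $+1,+1,-1$. For $L\subseteq[N]$, put
$$u_L(a,b)=\nu-2+\mathbb 1[a\in L]+\mathbb 1[b\in L].$$
This is never zero, and $\chi(u_L(a,b))=-1$ exactly when both $a$ and $b$ lie in $L$.

Choose a family $\mathcal L$ of subsets such that $\prod_{L\in\mathcal L}\chi(u_L(a,b))=H_{ab}$ for all $a,b$. To do so, take every two-element set $\{a,b\}$ with $H_{ab}=-1$, and then add singletons to correct the diagonal. Let $\Xi=\mathbb F_p^{\mathcal L}$ and
$$g(a,\xi;b,\xi')=\sum_{L\in\mathcal L}\frac{(\xi_L-\xi'_L)^2}{u_L(a,b)} .$$
This function is symmetric and does not depend on $t$. The matrix in the statement is $\bigotimes_LF_{u_L(a,b)}$. By (1), it has the required form with
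$$U_a=\bigotimes_L\frac{\chi(t)\mathfrak g}{\sqrt p}\,W^{\nu-2+\mathbb 1[a\in L]},\qquad V_b=\bigotimes_LW^{\mathbb 1[b\in L]} .\qquad∎$$

We now combine the two lemmas. Fix a prime $p\equiv1\pmod8$ and let $m$ be the least power of two with $m\ge p^2$. Take $N,H,c$ from Lemma 2 and $\Xi,g$ from Lemma 3. The number $n_0=N|\Xi|p$ depends only on $p$.

For a prime $q\equiv1\pmod p$, index rows and columns by
$$(a,\xi,\omega,z)\in[N]\times\Xi\times\Omega\times\mathbb F_p .$$
There are $n_0(q+1)$ indices. A *fiber* is a set of $p$ indices that differ only in $z$.

**Lemma 4.** *For every $\alpha\in(0,1)$ there is a real symmetric matrix $Z$ on these indices such that:*

1. *All entries lie in $[-\alpha,1-\alpha]$, and an entry is zero if its row and column have the same first coordinate.*
2. *Every row sums to zero over every fiber.*
3. *$Z^2=\rho^2\,I\otimes(I_p-J_p/p)$ for some $\rho\ge0$ with $\rho^2\ge n_0q\big(\alpha(1-\alpha)-\frac1{2p}\big)$.*

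*Proof.* Identify $\mathbb F_p$ with the integers $|z|\le\frac{p-1}2$. Let $\phi(z)$ be the length of $[z-\frac12,z+\frac12]\cap[-\frac{\alpha p}2,\frac{\alpha p}2]$, and let $f=\phi-\alpha$. Then $f$ is even and has mean zero, so $f(z)=\sum_{t\ne0}\hat f(t)\psi(tz)$ with real coefficients. At most two values of $\phi$ are not in $\{0,1\}$, and therefore
$$v:=\sum_{t\neq0}\hat f(t)^2=\frac1p\sum_zf(z)^2\ge\alpha(1-\alpha)-\frac1{2p}.$$

Let $h=\lfloor\frac{m-1}{p-1}\rfloor$. Since $m\ge p^2$, we have $h\ge\frac{m-p+1}{p-1}\ge\frac mp$. Form a list $f_1,\dots,f_m$ by including the dilate $z\mapsto f(jz)$ exactly $h$ times for each $j\in\mathbb F_p^*$. Fill the remaining places, including $f_1$, with the zero function. For each $t\ne0$, the real vector $x_t=(\hat f_s(t))_{s\in[m]}$ satisfies
$$\|x_t\|^2=h\sum_{j\ne0}\hat f(t/j)^2=hv .$$

Define the entry of $Z$ in row $(a,\xi,\omega,z)$ and column $(b,\xi',\omega',z')$ to be zero if $\omega=\omega'$, and otherwise
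$$f_{c(a,b)}\Big(z+z'+g(a,\xi;b,\xi')+\iota(\det(\omega,\omega'))\Big).$$
The matrix is symmetric because $c$ and $g$ are symmetric and $\iota(-1)=0$. Property 1 follows from the range of $f$ and from $f_{c(a,a)}=f_1=0$. Property 2 holds because each $f_s$ has mean zero.

For property 3, let $\psi_t=(\psi(tz))_z$. Expanding each $f_s$ in characters gives
$$Z=\sum_{t\ne0}B_t\otimes K_t\otimes\psi_t\psi_t^\intercal ,$$
where $B_t$ has entries $\hat f_{c(a,b)}(t)\,\psi(t\,g(a,\xi;b,\xi'))$. By Lemma 3,
$$B_t=\sqrt{|\Xi|}\;U\,\big(M(x_t)\otimes I\big)\,V$$
for block-diagonal unitary matrices $U$ and $V$. By Lemma 2, $B_tB_t^*=|\Xi|\frac Nm hv\,I$, which is the same for all $t$.

The vectors $\psi_t$ are orthogonal with squared norm $p$, and $\sum_{t\ne0}\psi_t\psi_t^*=pI_p-J_p$. Hence
$$Z^2=ZZ^*=|\Xi|\frac Nm hv\cdot q\cdot p\cdot I\otimes(pI_p-J_p).$$
Thus $\rho^2=n_0q\,\frac{hp}m\,v\ge n_0qv$. ∎

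**Remark 1.** The Fourier spectrum of an interval is very uneven, and only its average over all dilates is flat. The Hadamard array performs this averaging while keeping the matrix square. The factor $K_t$ is there only to supply many possible orders.

### 3.3 Fitting the Order

The next lemma gives an exactly flat spectrum for every large $n$, at the price of fractional entries.

**Lemma 5.** *Let $\gamma,\delta\in(0,\frac12]$. For all sufficiently large $n$ and all integers $k\in[\delta n,(1-\delta)n]$, there is a real symmetric $n\times n$ matrix $Q$ with $Q\mathbf 1=0$ and $Q^2=I-J/n$, such that all entries of*
$$Y=\alpha J+(1-\gamma)\lambda Q$$
*lie in $[0,1]$.*

*Proof.* Fix a prime $p\equiv1\pmod8$ with $p\ge36/(\gamma\delta)^2$. Implicit constants below depend only on $\gamma$ and $\delta$. Let $q\equiv1\pmod p$ be the least such prime with $n_0q\ge n$. Put $n'=n_0(q+1)$, so that $r=n'-n=O(n/\log^2n)$. Take $Z$ from Lemma 4. Since $\alpha(1-\alpha)\ge\delta/2$,
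$$\rho^2\ge n\,\alpha(1-\alpha)\Big(1-\frac1{\delta p}\Big). \tag{2}$$
For large $n$ we can choose a set $R$ of $r$ indices, all with first coordinate $1$, that consists of whole fibers and at most one partial fiber. We modify $Z/\rho$ in three steps.

*Filling the kernel.* Let $G_0$ be the Kronecker product of $M(0,1,\dots,1)/\sqrt{N(m-1)/m}$ and the Hartley matrix of order $|\Xi|(q+1)$. It is a symmetric orthogonal matrix indexed by the fibers. Its entries are at most $2\sqrt{p/n'}$ in absolute value, and vanish when the first coordinates agree. Let $G=SG_0S$, where $S$ is a diagonal matrix of independent random signs, and set
$$P_0=Z/\rho+G\otimes J_p/p .$$
By properties 2 and 3 of Lemma 4, $P_0^2=I$. The entries of $P_0$ differ from those of $Z/\rho$ by at most $2/\sqrt{pn}$. In particular, they are $O(n^{-1/2})$.

Consider the sum of a row of $P_0$ over the columns outside $R$. The term $Z/\rho$ contributes at most $p/\rho$ in absolute value, since only the partial fiber matters. Up to sign, the other term contributes a random signed sum whose coefficient vector has norm at most $1$. By Hoeffding's inequality and a union bound, we may fix $S$ so that all these row sums are $O(\sqrt{\log n})$.

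*Deleting $R$.* The matrix $P_0$ vanishes on $R\times R$. Listing $R$ first, write
$$P_0=\begin{pmatrix}0&C^\intercal\\C&D\end{pmatrix}.$$
From $P_0^2=I$ we get $C^\intercal C=I$, $DC=0$ and $CC^\intercal+D^2=I$. Consequently, for every diagonal sign matrix $\Sigma$, the symmetric $n\times n$ matrix
$$P_1=D+C\Sigma C^\intercal$$
satisfies $P_1^2=D^2+CC^\intercal=I$.

Choose $\Sigma$ at random. An entry of $C\Sigma C^\intercal$ is a random signed sum of $r$ terms, each of size $O(1/n)$. The $i$th row sum of $C\Sigma C^\intercal$ is $\sum_l\pm C_{il}(C^\intercal\mathbf 1)_l$. Its coefficient vector has norm $O(\sqrt{\log n})$, by the previous step and because the rows of $C$ have norm at most $1$. We may therefore fix $\Sigma$ so that
$$\max_{i,j}|(C\Sigma C^\intercal)_{ij}|=O\Big(\frac{\sqrt{r\log n}}n\Big)=o(n^{-1/2}),\qquad\|P_1\mathbf 1\|_\infty=O(\log n).$$

*Centering.* Let $u=\mathbf 1/\sqrt n$. Choose $\tau\in\{\pm1\}$ with $\tau u^\intercal P_1u\ge0$, and let $w=u+\tau P_1u$. Then
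$$P_1w=\tau w,\qquad\|w\|^2=2w^\intercal u\ge2,\qquad\|w\|_\infty=O(\log n/\sqrt n).$$
The matrix $P_2=P_1-2\tau ww^\intercal/\|w\|^2$ is obtained by negating one eigenvalue of $P_1$. Hence $P_2^2=I$, and also $P_2u=P_1u-\tau w=-\tau u$. It follows that $Q=P_2+\tau uu^\intercal$ satisfies $Q\mathbf 1=0$ and $Q^2=I-J/n$. The entries of $Q-P_1$ are $O(\log^2n/n)$.

It remains to check the range of $Y$. Together, the three steps give $|Q_{ij}-Z_{ij}/\rho|\le3/\sqrt{pn}$ for large $n$. Let $\kappa=(1-\gamma)\lambda/\rho$. Since $\lambda\le\sqrt n$,
$$|Y_{ij}-(\alpha+\kappa Z_{ij})|\le3/\sqrt p\le\gamma\delta/2 .$$
By (2), $\lambda^2/\rho^2\le\frac n{n-1}(1-\frac\gamma{36})^{-1}$, so $\kappa\le1-\gamma/2$ for large $n$. As $Z_{ij}\in[-\alpha,1-\alpha]$, we get $\alpha+\kappa Z_{ij}\in[\frac{\gamma\delta}2,1-\frac{\gamma\delta}2]$. Thus $Y_{ij}\in[0,1]$. ∎

### 3.4 Rounding

Independent rounding of $Y$ gives a graph that is only nearly regular. The following lemma makes it regular at a small spectral cost. It is proved in Appendix A.

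**Lemma 6.** *Fix $\delta\in(0,\frac12]$ and $0<\eta\le(\delta/30)^2$. Let $n$ be sufficiently large, let $k\in[\delta n,(1-\delta)n]$, and let $nk$ be even. Suppose a graph has adjacency matrix $A_0$ with*
$$\|A_0-\alpha J\|\le2\sqrt n\qquad\text{and}\qquad\|A_0\mathbf 1-k\mathbf 1\|\le\eta n .$$
*Then some $k$-regular graph has adjacency matrix $A$ with $\|A-A_0\|\le12\sqrt{\eta n}$.*

*Proof of Theorem 1.* Assume first that $nk$ is even.

(a) Let $\gamma>0$ be small and take $Y$ from Lemma 5. Then $Y\mathbf 1=k\mathbf 1$ and $(Y^2)_{ii}=\alpha k+(1-\gamma)^2k(1-\alpha)$. Hence every row satisfies
$$\sum_jY_{ij}(1-Y_{ij})=k(1-\alpha)\big(1-(1-\gamma)^2\big)\le\gamma n .$$
Include each pair $i<j$ as an edge independently with probability $Y_{ij}$. The diagonal of $Y$ has norm at most $1$. By the random matrix bound, some outcome $A_0$ has
$$\|A_0-Y\|\le C_0(\sqrt{\gamma n}+\sqrt{\log n})+1\le\eta\sqrt n,\qquad\eta:=2C_0\sqrt\gamma .$$
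This gives $\|A_0\mathbf 1-k\mathbf 1\|\le\eta n$ and $\|A_0-\alpha J\|\le\lambda+\eta\sqrt n$. For small $\gamma$, Lemma 6 therefore yields a $k$-regular graph with $\|A-Y\|\le13\sqrt{\eta n}$.

Every unit vector $x\perp\mathbf 1$ has $\|Yx\|=(1-\gamma)\lambda$, and $\lambda\ge\sqrt{\delta n/2}$. Thus
$$\big|\,\|Ax\|-\lambda\,\big|\le\Big(\gamma+13\sqrt{2\eta/\delta}\Big)\lambda .$$
The right side is at most $\epsilon\lambda$ when $\gamma$ is small enough in terms of $\epsilon$ and $\delta$.

(b) Suppose $k\le n/2$, and let $b=2\lceil k/\epsilon\rceil\le4k/\epsilon$. If $n<b$, part (a) applies with $\delta=\epsilon/8$.

Otherwise, partition the vertices into blocks of size $b$ and one last block of size in $[b,2b)$. Since $b$ is even, every block size $n_i$ has $n_ik$ even. Also $k/n_i\in[\epsilon/8,\epsilon/2]$. Apply (a) to each block with accuracy $\epsilon/2$ and take the disjoint union. The claim follows from $k\ge\lambda_{n,k}$ and
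$$\lambda_{n_i,k}^2\ge(1-\epsilon/2)k\ge(1-\epsilon/2)\lambda_{n,k}^2 .$$

Two cases remain. In (b), if $k>n/2$, take the complement of the graph for $k'=n-1-k$. In either part, if $nk$ is odd, add $I$ to the graph for $k'=k-1$. In both cases $nk'$ is even, and the absolute value of each nontrivial eigenvalue changes by at most $1$. As $\min(k,n-k)\to\infty$, we have $\lambda_{n,k'}/\lambda_{n,k}\to1$ and $\lambda_{n,k}\to\infty$. It therefore suffices to start with smaller $\epsilon$ and $\delta$. ∎

The following table compares the constructions as $k/n\to\alpha\in(0,1)$. The scheme of Rejwan and Mansour uses $2n$ weighings, so its singular values are divided by $\sqrt2$.

| Construction | Applies to | $\lim\sigma_n/\lambda$ | $\lim\sigma_2/\lambda$ |
|---|---|---|---|
| **Shifted Hadamard** | all $n,k$ | $1$ | $1$ |
| Symmetric designs | special $n,k$ | $1$ | $1$ |
| Alexeev et al. (2025) | $\pm1$ analogue of $\alpha=\frac12$ | $1$ | $1$ |
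| Rejwan and Mansour (2020) | blocks of size $2k$ | $1/\sqrt{2(1-\alpha)}$ | – |
| Random regular graphs | $nk$ even | $0$ | $2$ |

## 4 Matching Bounds

In this section we combine Theorem 1 with the classical trace bound, whose short proof we include.

**Theorem 7.** *Let $A$ range over the $n\times n$ matrices with entries in $\{0,1\}$ and $k$ ones in each row. As $\min(k,n-k)\to\infty$,*
$$\min_A\|A^{-1}\|_F^2=(1+o(1))\frac{n^2}{k(n-k)},$$
*and each of*
$$\max_A\sigma_n(A),\qquad\max_A|\det A|^{1/n},\qquad\max_A\frac1n\sum_i\sigma_i(A)$$
*equals $(1+o(1))\lambda_{n,k}$. The same holds over all matrices with entries in $[0,1]$ that sum to $nk$. For even $nk$, it also holds over $k$-regular graphs.*

*If moreover $k/n$ stays bounded away from $0$ and $1$, the minimum of $\sigma_2$ over $k$-regular graphs on $n$ vertices is $(1+o(1))\lambda_{n,k}$.*

*Proof.* Let $A$ have entries in $[0,1]$ that sum to $nk$. Then $k=\mathbf 1^\intercal A\mathbf 1/n\le\sigma_1\le n$ and $\sum_i\sigma_i^2\le nk$. Hence
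$$\sum_{i\ge2}\sigma_i^2\le nk-k^2=(n-1)\lambda^2. \tag{3}$$
The inequalities between the harmonic, geometric, arithmetic and quadratic means give
$$\|A^{-1}\|_F^2\ge\frac{n-1}{\lambda^2},\quad\sigma_n\le\lambda,\quad|\det A|\le n\lambda^{n-1},\quad\sum_i\sigma_i\le n+(n-1)\lambda .$$
Since $\lambda\to\infty$, the matrix of Theorem 1(b) matches these bounds to the stated accuracy. For a $k$-regular graph, (3) is an equality, so $\sigma_2\ge\lambda$. Theorem 1(a) matches this. ∎

The theorem also has a consequence for local differential privacy. Each of $T$ users draws a symbol from an unknown distribution $\pi$ on $[n]$ and reports it through a common channel. The channel is $\log\beta$-private, for $\beta>1$, if changing the input changes the probability of any report by a factor of at most $\beta$. Ye and Barg (2019) showed that, as $T\to\infty$, $T$ times the minimax squared error tends to
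$$\frac{(n-1)^2}{n(\beta-1)^2}\min_{1\le k<n}\frac{(k\beta+n-k)^2}{k(n-k)}\;\ge\;\frac{(n-1)^2}n\cdot\frac{4\beta}{(\beta-1)^2}.$$
At least $n$ possible reports are needed to identify $\pi$. The optimal constant is known to be attainable with $n$ reports when a suitable symmetric design exists (Park, Nam and Lee, 2024; see also Feldman et al., 2022). For large $n$, we remove this condition.

**Corollary 8.** *For every fixed $\beta>1$, there is a $\log\beta$-private channel from $[n]$ to $[n]$ and an unbiased estimator $\hat\pi$ such that, as $n\to\infty$,*
$$\mathbb E\|\hat\pi-\pi\|^2\le(1+o(1))\frac{4\beta n}{(\beta-1)^2T}\qquad\text{uniformly in }\pi\text{ and }T.$$

*Proof.* Take $A$ from Theorem 1 with $k=\lfloor n/(\beta+1)\rfloor$. Use the channel $P=(J+(\beta-1)A)/(n+(\beta-1)k)$, which is symmetric, stochastic and $\log\beta$-private. Let $\hat\mu$ be the empirical distribution of the reports, and let $\hat\pi=P^{-1}\hat\mu$. The vector $\hat\mu-P\pi$ is centered, is orthogonal to $\mathbf 1$, and has expected squared norm at most $1/T$. On $\mathbf 1^\perp$, the squared norm of $P^{-1}$ is at most
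$$(1+o(1))\frac{(n+(\beta-1)k)^2}{(\beta-1)^2\lambda^2}=(1+o(1))\frac{4\beta n}{(\beta-1)^2}.\qquad∎$$

## 5 Discussion and Conclusions

We showed that the signs of a Hadamard matrix can be realized by subsets of any prescribed density, with no asymptotic loss. As a result, the arithmetic obstructions to symmetric designs do not affect the leading term of the optimal weighing error, normalized determinant, graph energy or dense spectral expansion.

The result is asymptotic, and the convergence we prove is very slow. The order $n_0$ is doubly exponential in $p^2$, so the construction does not compete with numerical search at practical sizes. We do not know whether the relative error can decay polynomially in $n$ at every density. We also leave open how far Theorem 1(a) extends into the range $k=o(n)$. We make no claim about the existence of exact symmetric designs.

## Appendix A. Proof of Lemma 6 (Repairing the Degrees)

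Let $d_x=|\deg(x)-k|$ in the original graph. By assumption and Cauchy–Schwarz,
$$\sum_xd_x^2\le\eta^2n^2,\qquad\max_xd_x\le\eta n,\qquad\sum_xd_x\le\eta n^{3/2}.$$
The last sum is even, since $nk$ is even. List each vertex $x$ exactly $d_x$ times and split the list arbitrarily into pairs. Call $x$ *high* if its original degree exceeds $k$, and *low* if it is below $k$.

We process the pairs $(x,y)$ one at a time, where possibly $x=y$. For each pair we find a walk from $x$ to $y$ in the complete graph with these properties:

* Its steps alternate between edges and non-edges of the current graph.
* The first step is an edge exactly when $x$ is high, and the last is an edge exactly when $y$ is high.
* It has three steps if $x$ and $y$ have the same type, and four otherwise.
* Its inner vertices are distinct and differ from $x$ and $y$.

We then exchange edges and non-edges along the walk. This corrects one unit of discrepancy at each end and leaves the inner degrees unchanged. After all pairs are processed, the graph is $k$-regular.

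To spread the changes, charge $d_x+d_y+\sqrt{\eta n}$ to each inner vertex of the walk. A vertex whose charge exceeds $\eta n$ is *blocked* and is no longer used as an inner vertex. For large $n$, no charge ever exceeds $4\eta n$. The total charge is at most
$$3\sum_xd_x^2+\frac32\sqrt{\eta n}\sum_xd_x\le5\eta^{3/2}n^2,$$
so at most $5\sqrt\eta\,n$ vertices are blocked.

*The change is small.* At any stage, let $B_{xz}$ count the steps used so far between an end $x$ and an inner vertex $z$. Row $x$ of $B$ sums to at most $d_x$. Hence row $z$ of $B^\intercal B$ sums to at most $\sum_xB_{xz}d_x$, which is at most the charge of $z$. This gives $\|B\|\le2\sqrt{\eta n}$.

Let the symmetric matrix $B'$ count the steps between two inner vertices. Each vertex is inner at most $4\sqrt{\eta n}$ times, so $\|B'\|\le8\sqrt{\eta n}$. The current adjacency matrix $A$ satisfies $|A-A_0|\le B+B^\intercal+B'$ entrywise. Therefore, at every stage,
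$$\|A-A_0\|\le12\sqrt{\eta n}.$$

*The next walk exists.* By the last bound, $\|A-\alpha J\|\le14\sqrt n$. The number of edges between disjoint sets $S$ and $S'$ is thus within $14\sqrt{n|S||S'|}$ of $\alpha|S||S'|$. For large $n$, this implies:

(∗) Between any two disjoint sets of size at least $\delta n/20$, there is both an edge and a non-edge.

Every current degree is within $\eta n$ of $k$. After removing $x$, $y$ and the blocked vertices, each of $x$ and $y$ therefore has at least
$$(\delta-6\sqrt\eta)n-3\ge0.8\,\delta n-3$$
neighbors, and at least that many non-neighbors. We can thus choose disjoint sets $S_x,S_y,S$ of unblocked vertices other than $x$ and $y$, each of size $\lceil\delta n/4\rceil$, with the following property. Every vertex of $S_x$ gives a valid first step, and every vertex of $S_y$ gives a valid last step.

For a walk of three steps, apply (∗) to $S_x$ and $S_y$. For a walk of four steps, (∗) shows that fewer than $\delta n/20$ vertices of $S$ lack a step of the required kind to $S_x$, and likewise for $S_y$. Some vertex of $S$ has both, and it completes the walk. ∎
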